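\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\NW}{\mathcal{NW}}
\newcommand{\restate}[2]{\medskip\noindent\textbf{#1.} {\itshape #2}\par}

\newcommand{\friendstatement}{In an AFG, an agent $i$ has positive utility in a coalition $C\in\mathcal N_i$ if and only if $C$ contains a friend of $i$, and in this case $(n-1)\,u_i(C)\ge u_i(D)$ for all $D\in\mathcal N_i$. Consequently, every partition that places each agent with a friend is IR and an $(n-1)$-approximation of Nash welfare.}

\newcommand{\mainstatement}{On symmetric AFGs with $n\ge2$ agents, Algorithm~\ref{alg:ps} terminates in polynomial time and returns an $(n-1)$-approximation, and hence a $2n$-approximation, of Nash welfare.}

\newcommand{\grandstatement}{In an AFG in which every agent has a friend, the partition $\{N\}$ is an $\frac n2$-approximation of Nash welfare. For every even $n$, some symmetric AFG attains this ratio.}

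\begin{document}
\title{A Short Proof of the Nash Welfare Guarantee for Symmetric Appreciation of Friends Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nash Welfare in Appreciation of Friends Games}
\institute{}
\maketitle

\begin{abstract}
Appreciation of friends games (AFGs) are hedonic games in which each of $n$ agents values a friend at $n$ and an enemy at $-1$. Pagano and Schlenga gave a polynomial-time algorithm that approximates the optimal Nash welfare of symmetric AFGs within a factor of $2n$. Their analysis determines the shape of the computed coalitions by means of augmenting paths. We replace this structural analysis by one inequality: an agent who has $f$ friends in the game, and at least one of them in her coalition, has utility at least $f+1$. Hence, every partition that gives all agents positive utility is an $(n-1)$-approximation. This proves their theorem for the unchanged algorithm and, for $n\ge2$, lowers the ratio to $n-1$. The new ratio is tight for this algorithm when $n$ is even and ties are broken in the worst way.

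\keywords{Coalition Formation \and Hedonic Games \and Nash Welfare \and Approximation Algorithms}
\end{abstract}

\section{Introduction}

Dividing agents into groups according to their preferences is a basic task in game theory. In hedonic games \cite{DrGr80}, an agent judges the outcome only by the members of her own group. In the additively separable ones \cite{BoJa02}, she does so by summing her valuations for these members. Two natural subclasses arise when everybody else is either a friend or an enemy \cite{DBHS06}. Gaining friends has priority in appreciation of friends games (AFGs), and avoiding enemies has priority in aversion to enemies games (AEGs).

One measure for the quality of a partition is its Nash welfare, the geometric mean of the utilities. Pagano and Schlenga \cite{PaSc26} recently brought this objective to additively separable hedonic games. At the center of their work are two approximation guarantees, $n-1$ for AEGs and $2n$ for symmetric AFGs, where $n$ is the number of agents. The first follows in a few lines from a known packing algorithm. The second \cite[Theorem~4]{PaSc26} has by far the most involved proof in their paper, and it is the theorem we prove here.

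The apparent obstacle is that positive utilities in an AFG range from $2$ to $n(n-1)$, which suggests a quadratic ratio. To get a linear one, the original proof takes three steps.
\begin{enumerate}
\item It shows that every computed coalition is a triangle or a star in the friendship graph. This involves tracing a chain of earlier deviations back to an augmenting path for a maximum packing.
\item It infers that the agents with utility below $n/2$ are leaves of a single large star, have no further friends, and are no better off in an optimal partition.
\item It estimates the contributions of the agents below and above this threshold separately.
\end{enumerate}
We show that all three steps can be omitted.

\subsection{Related Work}

Nash welfare goes back to the bargaining solution of Nash \cite{Nash50} and was studied as a social welfare function by Kaneko and Nakamura \cite{KaNa79}. In additively separable hedonic games, other objectives were considered first. Aziz et al.\ \cite{ABS13} proved that maximizing utilitarian or egalitarian welfare is NP-hard. For the friends and enemies games of Dimitrov et al.\ \cite{DBHS06}, Flammini et al.\ \cite{FKV22} studied how well strategyproof mechanisms can approximate utilitarian welfare.

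Apart from \cite{PaSc26}, the work closest to ours is that of Elkind et al.\ \cite{EFV25} on egalitarian welfare. For AFGs, they obtain an $\frac n2$-approximation by placing each agent with \emph{all} of her friends and bounding both her utility and the optimum in terms of her number of friends \cite[Theorem~5]{EFV25}. We make a comparison of the same kind. However, the algorithm of Pagano and Schlenga may separate an agent from all but one of her friends, so we need a bound that assumes only a \emph{single} friend in the coalition.

For AEGs, both papers use that a positive utility is at least $1$ while no utility exceeds $n-1$ (see \cite[Theorem~2]{EFV25} and \cite[Theorem~3]{PaSc26}). There, any partition with positive utilities is therefore an $(n-1)$-approximation. Our lemma reaches the same conclusion for AFGs.

\subsection{Our Contribution}

In Section~\ref{sec:afg}, we show that an agent of an AFG who is placed with a friend is within a factor of $n-1$ of her best possible utility (Lemma~\ref{lem:friend}). The theorem of Pagano and Schlenga follows, with $n-1$ in place of $2n$ (Theorem~\ref{thm:main}), because their algorithm stops in polynomial time and places everyone with a friend whenever this is possible. These two elementary properties also appear in their proof, the first by way of the potential function of Bogomolnaia and Jackson \cite{BoJa02}. We prove both in full.

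We add two short observations that the proof does not need. The ratio $n-1$ is tight for the algorithm when $n$ is even. Moreover, the calculation of Elkind et al.\ carries over to Nash welfare and gives the ratio $n/2$ for the grand coalition if every agent has a friend. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelims}

Let $N$ be a set of $n$ \emph{agents}. We assume $n\ge2$, since a game with one agent has only one outcome. A \emph{coalition} is a nonempty subset of $N$, and $\mathcal N_i$ is the family of coalitions that contain $i$. If $\pi$ is a partition of $N$ into coalitions, then $\pi(i)$ is the coalition of agent $i$.

In an \emph{AFG}, every agent $i$ splits $N\setminus\{i\}$ into her \emph{friends} $F_i$ and her \emph{enemies} $E_i$. Her valuations are $v_i(j)=n$ for $j\in F_i$ and $v_i(j)=-1$ for $j\in E_i$. Her utility for $C\in\mathcal N_i$ is
\[
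u_i(C)=\sum_{j\in C\setminus\{i\}}v_i(j)=n\,|F_i\cap C|-|E_i\cap C|,
\]
and we write $u_i(\pi)=u_i(\pi(i))$. The game is \emph{symmetric} if $v_i(j)=v_j(i)$ for all $i\ne j$, in which case this value is written $v(i,j)$. The \emph{mutual-friendship graph} $G_M$ has vertex set $N$ and joins two agents if each is a friend of the other.

A partition is \emph{individually rational (IR)} if no agent has negative utility in it.

\begin{definition}
For an IR partition $\pi$, the \emph{Nash welfare} is $\NW(\pi)=\bigl(\prod_{i\in N}u_i(\pi)\bigr)^{1/n}$. Let $\pi^*$ maximize $\NW$ among IR partitions. An IR partition $\pi$ is an \emph{$\alpha$-approximation} if $\alpha\cdot\NW(\pi)\ge\NW(\pi^*)$.
\end{definition}

In a \emph{deviation}, an agent $i$ leaves $C=\pi(i)$ and joins some $C'\in(\pi\setminus\{C\})\cup\{\emptyset\}$. It is a \emph{Nash deviation} if $u_i(C'\cup\{i\})>u_i(C)$, and it is \emph{non-abandoning} if $|C|\ne2$.

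Finally, a \emph{$\{K_2,K_3\}$-packing} of a graph is a family of vertex-disjoint edges and triangles. Such a packing covering the maximum number of vertices can be computed in polynomial time \cite{CHP82,HeKi84}. This is the only result we use without proof. We need it only for the running time of the line of the algorithm that asks for such a packing.

\section{Appreciation of Friends Games}\label{sec:afg}

An agent who is placed with a friend can have a low utility only if she has many enemies. But then she has few friends, and her utility cannot be very high in any other coalition. The following lemma quantifies this. It does not require symmetry.

\begin{lemma}\label{lem:friend}
\friendstatement
\end{lemma}

We apply the lemma to the algorithm of \cite{PaSc26}, which we restate as Algorithm~\ref{alg:ps}. Whenever several packings or deviations are available, any of them may be chosen.

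\begin{algorithm}[H]
\caption{The algorithm of Pagano and Schlenga \cite[Algorithm~1]{PaSc26}}\label{alg:ps}
\begin{algorithmic}[1]
\Require A symmetric AFG with mutual-friendship graph $G_M$
\Statex \textbf{Phase 1}
\State \textbf{if} some vertex of $G_M$ is isolated \textbf{then return} $\{\{i\}: i\in N\}$
\State compute a $\{K_2,K_3\}$-packing of $G_M$ that covers as many agents as possible
\State $\hat U\gets$ the set of uncovered agents; $U\gets\hat U$
\State $\pi\gets$ the pairs and triples of the packing, together with $\{i\}$ for each $i\in\hat U$
\ForAll{pairs $C\in\pi$}
  \State \textbf{if} exactly one member of $C$ has no friend in $\hat U$ \textbf{then} add that member to $U$
\EndFor
\Statex \textbf{Phase 2}
\While{some $i\in U$ has a non-abandoning Nash deviation from $C=\pi(i)$ such that $u_j(C\setminus\{i\})>0$ for all $j\in C\setminus\{i\}$}
  \State update $\pi$ by carrying out this deviation
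\EndWhile
\State \Return $\pi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
\mainstatement
\end{theorem}

The proof uses neither the maximality of the packing nor the rule by which $U$ is enlarged. It applies verbatim to any initial packing, including the empty one, and to any $U\supseteq\hat U$. Nevertheless, no finer analysis gives a better ratio for even~$n$.

\begin{remark}
Let $n$ be even and let all agents be friends with each other. Phase~1 may select a perfect matching. Then $U=\hat U=\emptyset$, so this matching is returned, and its Nash welfare is $n$. The partition $\{N\}$ has Nash welfare $n(n-1)$.
\end{remark}

Pagano and Schlenga also discuss forming the grand coalition $N$, but leave its worst-case ratio undetermined \cite[Section~4]{PaSc26}. It is obtained by applying the estimate of Elkind et al.\ \cite[proof of Theorem~5]{EFV25} to every agent, rather than only to the worst-off one.

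\begin{proposition}\label{prop:grand}
\grandstatement
\end{proposition}

\section{Conclusion}

We have derived the Nash welfare guarantee of Pagano and Schlenga for symmetric AFGs, with the better ratio $n-1$, from a count of each agent's enemies. In AFGs as in AEGs, a partition that gives everyone positive utility is automatically within a factor of $n-1$ of the optimum. A linear ratio is thus the baseline in both classes. For egalitarian welfare in symmetric AFGs, a constant ratio is achievable in polynomial time \cite{EFV25}, and it is natural to ask for the same for Nash welfare.

\appendix

\section*{Appendix}

\subsection*{Proofs for Section~\ref{sec:afg}}

\restate{Lemma~\ref{lem:friend}}{\friendstatement}

\begin{proof}
If $C$ contains no friend of $i$, then $u_i(C)\le0$. Otherwise,
\[
u_i(C)\ \ge\ n-|E_i|\ =\ |F_i|+1\ >\ 0,
\]
and since $|F_i|\le n-1$, every $D\in\mathcal N_i$ satisfies
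\[
u_i(D)\ \le\ n\,|F_i|\ \le\ (n-1)(|F_i|+1)\ \le\ (n-1)\,u_i(C).
\]
If $\pi$ places each agent with a friend, take $C=\pi(i)$ and $D=\pi^*(i)$, and form the geometric mean over all $i\in N$. \qed
\end{proof}

\restate{Theorem~\ref{thm:main}}{\mainstatement}

\begin{proof}
An agent who is isolated in $G_M$ has no friend, by symmetry, and so never has positive utility. If there is such an agent, then $\NW(\pi^*)=0$ and the returned partition into singletons is optimal. Assume from now on that every agent has a friend.

\smallskip\noindent\emph{Running time.}
Phase~1 takes polynomial time (see Section~\ref{sec:prelims}). For Phase~2, consider the sum of $v(i,j)$ over all unordered pairs of agents who share a coalition. This integer is nonnegative after Phase~1 and never exceeds $n^3$. A Nash deviation raises it by the deviator's gain, which is at least $1$. So there are at most $n^3$ iterations, each of which examines at most $n^2$ possible deviations.

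\smallskip\noindent\emph{Approximation ratio.}
We claim that throughout Phase~2,
\begin{center}
\emph{every agent has a friend in her coalition, or is alone and belongs to $U$.}
\end{center}
This holds after Phase~1. Suppose that it holds before $i$ deviates from $C$ to $C'$. Only the agents in $C\cup C'$ are affected, and each of them is with a friend afterwards:
\begin{itemize}
\item The utility of $i$ was nonnegative by Lemma~\ref{lem:friend} and strictly increases. So $C'$ contains a friend of $i$.
\item If $|C'|=1$, its member is that friend and, by symmetry, is now joined by a friend. If $|C'|\ge2$, each member already had a friend in $C'$.
\item The members of $C\setminus\{i\}$ have positive utility by the loop condition, so each of them is still with a friend.
\end{itemize}
This proves the claim.

An agent of $U$ who is alone can obtain positive utility by joining the coalition of a friend (Lemma~\ref{lem:friend}). This deviation leaves nobody behind and thus meets the loop condition. Hence, no such agent exists when the loop ends. By the claim, the output places each agent with a friend, and by Lemma~\ref{lem:friend} it is an $(n-1)$-approximation. \qed
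\end{proof}

\restate{Proposition~\ref{prop:grand}}{\grandstatement}

\begin{proof}
Since $|F_i|\ge1$, every agent $i$ has
\[
u_i(N)=n\,|F_i|-(n-1-|F_i|)=2|F_i|+(n-1)(|F_i|-1)\ge2|F_i|.
\]
Thus $\{N\}$ is IR and $u_i(\pi^*)\le n\,|F_i|\le\frac n2\,u_i(N)$. Taking geometric means gives the ratio. For even $n$, consider the symmetric AFG whose graph $G_M$ is a perfect matching. Every agent has utility $2$ in $N$ and utility $n$ in the partition into the matched pairs. \qed
\end{proof}

\end{document}
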